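\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{a4wide}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lst}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\x}{\pmb{x}}
\newcommand{\y}{\pmb{y}}
\newcommand{\z}{\pmb{z}}
\newcommand{\cc}{\pmb{c}}
\newcommand{\q}{\pmb{q}}
\newcommand{\vv}{\pmb{v}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Data-driven Explainability in Mathematical Optimization\\ Beyond the Hamming Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In data-driven explainable optimization, the cost of a solution is traded against its distance to solutions that were used in the past. Aigner et al.\ proved that this model is no harder than the nominal combinatorial problem if the distance is the Hamming distance. Under the same assumption on the nominal problem, we extend their theorem to an efficient approximation scheme for every nondecreasing concave function of a weighted Hamming distance and any number of favorable historic solutions. This covers the Euclidean distance and all other $\ell_p$-distances. Up to one logarithmic factor, we solve $2^{O(1/\eps)}$ nominal problems for $\ell_p$-distances and $2^{O(1/\eps^2)}$ in general, regardless of the amount of historic data. Both exponents are optimal. Moreover, for every monotone subadditive function of the Hamming distance, we decide whether a nominal solver suffices to solve the model exactly, and we determine the approximation threshold, which is never larger than two.
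\end{abstract}

\section{Introduction}

\subsection{Motivation}

A planner who has to defend a route, a roster or a network design will rarely succeed by presenting an optimality proof. A precedent is more convincing: in comparable situations, comparable decisions were taken. \citet{aigner2024} turned this observation into an optimization model. It adds to the nominal objective a weighted sum of distances between the features of the new solution and those of historic solutions.

Their model allows an arbitrary metric on the features. Their main tractability result concerns one metric. If the features record which of some important elements a solution uses, and if they are compared by the Hamming distance, then the explainable problem is a nominal problem with modified costs. Any algorithm that solves the nominal problem for arbitrary costs can therefore be reused.

The Hamming distance has this property because it treats each element separately. For the same reason, it sees the history only through the frequencies with which single elements were used, and not through the combinations in which they occurred. A solution that repeats a past decision may then receive the same score as a patchwork that resembles none of them. The Euclidean distance can tell the two apart. So can a truncated distance, under which all precedents beyond some radius are equally irrelevant. With such metrics, however, the objective is neither linear nor convex, and it has one nonlinear term per historic solution. We ask for which metrics a nominal solver is still sufficient, and how often it has to be called.

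\subsection{Our Contributions}

After discussing earlier work in Section~\ref{sec:literature}, we state the model in Section~\ref{sec:model}. The metric is a function $h$ of a weighted Hamming distance, so that $h(t)=t$ gives the case solved by \citet{aigner2024}.

In Section~\ref{sec:discussion} we first show that for $\ell_p$-distances with $1<p<\infty$, a fully polynomial-time approximation scheme (FPTAS) would imply $\mathrm{P}=\mathrm{NP}$. Our main result, Theorem~\ref{th:main}, is a deterministic approximation scheme for all nondecreasing concave $h$ and nonnegative confidence scores. It calls the nominal solver $2^{O(1/\eps^2)}\log(2W)$ times, where $W$ is the total weight of the important elements. For $\ell_p$-distances, $2^{O(1/\eps)}\log(2W)$ calls suffice. Neither bound depends on the number of historic solutions. The costs may have any sign, and the factor $1+\eps$ is paid on the explainability value only.

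In Section~\ref{sec:limits} we prove that both exponents are optimal, also for randomized algorithms and without any complexity assumption (Theorem~\ref{th:tight}). We then classify all nondecreasing subadditive functions $h$ of the unweighted Hamming distance. The exact theorem of \citet{aigner2024} holds for $h$, by means of calls to the nominal solver, if and only if $h$ is eventually affine (Theorem~\ref{th:exact}). The approximation threshold is $\limsup_{t\to\infty}\hat h(t)/h(t)\in[1,2]$, where $\hat h$ is the least concave majorant of $h$ (Theorem~\ref{th:threshold}). Section~\ref{sec:conclusions} collects open questions.

\section{Related Literature}\label{sec:literature}

\paragraph{Explainability in Optimization.}
Data-driven approaches include counterfactual explanations \citep{forel2023} and interpretable optimization rules \citep{goerigk2023}. We work in the precedent-based framework of \citet{aigner2024}. Besides the result for the Hamming distance, they show that a single real-valued linear feature makes the model inapproximable, which is why we keep their binary features. \citet{aigner2025} study the selection of instance features in this framework and prove it to be NP-complete.

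\paragraph{Concave Objectives over Combinatorial Sets.}
Approximation schemes for concave functions of a fixed number of linear forms are due to \citet{goyal2013} and \citet{mittal2013}, among others. \citet{iyer2019} replace each term of a sum of concave functions by a piecewise linear function and solve one linear problem for every combination of pieces. We take over this idea of enumerating linearizations. Applied directly to $N$ historic solutions, it leads to $O(\eps^{-1}\log(2W))^N$ nominal problems. For the Euclidean distance, one could first compress the history to a dimension-independent coreset \citep{sohler2018,cohenaddad2021}. This replaces the exponent $N$ by $\tilde O(\eps^{-2})$. Our exponent in this case is $O(\eps^{-1})$, with a constant base.

Closest to our problem is the work of \citet{gillenwater2015}, who minimize sums of submodular Hamming metrics. This class is larger than that of the concave metrics considered here. Given a linear optimization oracle, their approximation factor depends on a curvature parameter and can grow with the dimension. Without constraints and costs they obtain the factor $2-2/N$ when all terms use the same metric, and they leave the hardness of this case open. Theorem~\ref{th:hardness} shows that it is NP-hard. Unconstrained centroids for convex powers of the Hamming distance are studied by \citet{chen2019}.

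\paragraph{Oracle Lower Bounds.}
\citet{lee2008} and \citet{buchheim2020} show that certain nonlinear and robust problems require exponentially many calls to a linear optimization oracle. Our lower bounds follow the usual plan for such results, which is to hide one good solution from the oracle. The new part is the construction of instances that match our algorithms.

\section{An Optimization Model with General Metrics}\label{sec:model}

\subsection{The Framework}

Vectors are set in bold, and $[n]$ stands for $\{1,\ldots,n\}$. For a set $\X\subseteq\{0,1\}^n$ and a cost vector $\q$ with entries of any sign, the \emph{nominal} problem is
\begin{equation}
\min_{\x\in\X}\ \q^\top\x. \tag{Nom}\label{nom}
\end{equation}
A \emph{call} is the solution of one such problem. We are given historic solutions $\x^1,\ldots,\x^N\in\X$ with scores $\lambda_1,\ldots,\lambda_N$, and a nonempty set $E'\subseteq[n]$ of important elements with weights $w_j\ge1$. Input data are rational. Let
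\[
W=\sum_{j\in E'}w_j \qquad\text{and}\qquad H(\x,\y)=\sum_{j\in E'}w_j|x_j-y_j|.
\]
For a function $h$, we study the problem
\begin{equation}
\min_{\x\in\X}\ \cc^\top\x+g(\x),\qquad\text{where}\quad g(\x)=\sum_{i\in[N]}\lambda_i\,h\big(H(\x,\x^i)\big). \tag{WS-Exp$^h$}\label{exp}
\end{equation}
This is the weighted sum model of \citet{aigner2024} with metric $h\circ H$. Their scalarization weight and instance similarities have been absorbed into $\cc$ and the $\lambda_i$. Their theorem for $h(t)=t$ rests on the identity
\begin{equation}\label{eq:affine}
H(\x,\x^i)=\sum_{j\in E'}w_j\big(x^i_j+(1-2x^i_j)x_j\big)\qquad\text{for all }\x\in\{0,1\}^n,
\end{equation}
whose right-hand side is affine in $\x$.

Unless stated otherwise, we assume $\lambda_i\ge0$. We call $\x\in\X$ \emph{$\rho$-approximate} if
\[
\cc^\top\x+g(\x)\le\cc^\top\y+\rho\,g(\y)\qquad\text{for all }\y\in\X.
\]
This notion is meaningful for costs of any sign. For $\cc\ge\pmb0$ and $\rho\geq 1$, it implies that the value of $\x$ is at most $\rho$ times the optimum.

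\subsection{The Choice of Metric}

A \emph{concave transform} is a concave, nondecreasing function $h:\R_+\to\R_+$ with $h(0)=0<h(1)$. We write $h'$ for its right derivative. We call $h$ \emph{smooth} if it is differentiable on $(0,\infty)$ and $h'$ is convex there. For statements on running times, we assume that $h/h(1)$ and $h'/h(1)$ can be evaluated at rational arguments $u\ge1$ with error $2^{-L}$ in time polynomial in $L$ and the encoding length of $u$.

The $\ell_p$-distance corresponds to the smooth transform $t^{1/p}$. If all solutions contain $k$ important elements, the Jaccard distance corresponds to the smooth transform $2t/(2k+t)$. The truncation $\min\{t,m\}$ is a concave transform that is not smooth.

\begin{example}
A route crosses $m$ rivers, each by a northern or a southern bridge, and the northern bridges are the important elements. In half of the historic cases the driver stayed in the north, and in the other half in the south. Let the scores be equal and sum to one. A route with $t$ northern bridges then has explainability value $(h(t)+h(m-t))/2$. For the Hamming distance this is $m/2$ for every route, so the history has no effect. For the Euclidean distance, the two historic routes are the only minimizers.
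\end{example}

\section{Model Discussion}\label{sec:discussion}

We first show what cannot be expected once we leave the Hamming distance. Two facts will be used here and again in Section~\ref{sec:limits}.

First, for $m\ge4$ one can construct in polynomial time a multiset $\Y_m$ of $O(m^2)$ vectors in $\{-1,1\}^m$ such that any four coordinates of a uniformly random member $\pmb Y$ are independent uniform signs \citep{alon1986}. By adding the negatives of all members, we may assume that $\pmb Y$ and $-\pmb Y$ have the same distribution.

Second, for $1<p<\infty$ let $\theta=1/p$, $\beta=\theta(1-\theta)/2$ and $\Phi(u)=\frac12\big((1+u)^\theta+(1-u)^\theta\big)$. The binomial series gives $\Phi(u)=1-\sum_{j\ge1}a_ju^{2j}$ on $[-1,1]$, where $a_j>0$, $a_1=\beta$ and $\sum_ja_j=1-2^{\theta-1}\le\frac12$. Hence, for $|u|\le1$,
\begin{equation}\label{eq:phi}
\max\big\{1-\tfrac12u^2,\ 1-\beta u^2-\tfrac12u^4\big\}\le\Phi(u)\le1-\beta u^2 .
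\end{equation}

\begin{theorem}\label{th:hardness}
Let $h(t)=t^{1/p}$ for a fixed $p\in(1,\infty)$. Problem~\eqref{exp} is NP-hard and has no FPTAS unless $\mathrm P=\mathrm{NP}$, even if $\X=\{0,1\}^n$, $\cc=\pmb0$, $E'=[n]$, $w_j=1$ and $\lambda_i=1/N$.
\end{theorem}
\begin{proof}
We reduce from the unweighted maximum cut problem \citep{garey1979} in a graph with vertex set $[m]$, $m\ge4$, and edge set $F\ne\emptyset$. For each edge $uv$ with $u<v$, take a copy of $\Y_m$ in which entry $v$ of each vector is replaced by the negative of entry $u$. Concatenate these copies, and repeat the whole list until it has $N\ge3+6p$ members $\y^1,\ldots,\y^N$. Let $\pmb s\in\{-1,1\}^m$ define a cut with $C(\pmb s)$ edges, and let $S=\pmb s^\top\y^i$ for a uniformly random $i$. Within the copy of $uv$, the mean of $S^2$ is $m-2+(s_u-s_v)^2$. So $S$ is symmetric and $\Ex S^2=m-2+4C(\pmb s)/|F|$.

Set $K=\lceil m^3/\beta\rceil$. There are $m$ core variables, whose values we identify with signs, and $N$ blocks of $K$ further variables. The historic solution $\x^i$ equals $\y^i$ on the core, one on block $i$, and zero on all other blocks.

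We claim that setting all block variables of a solution to zero does not increase $g$. Suppose that it has $k_i$ ones in block $i$, and let $k=\sum_ik_i$ and $\bar k=\min\{k,K\}$. Its distance to $\x^i$ is $b_i+k-2k_i$, where $b_i\in[K,2K]$ is the distance after the change. At most one index has $k_i>k/2$. For this index, $2k_i-k\le\bar k$, and so $h(b_i+k-2k_i)\ge h(b_i)-\bar kK^{\theta-1}$ by concavity. At least $N-3$ indices have $k_i\le k/4$, and each of them satisfies
\[
h(b_i+k-2k_i)-h(b_i)\ge\tfrac12\bar k\,\theta(3K)^{\theta-1}\ge\tfrac16\theta\bar kK^{\theta-1}.
\]
As $(N-3)\theta\ge6$, the claim follows.

A solution with core $\pmb s$ and empty blocks has distance $M-\pmb s^\top\y^i/2$ to $\x^i$, where $M=K+m/2$. By symmetry of $S$ and \eqref{eq:phi}, its value is
\[
M^\theta\,\Ex\,\Phi\Big(\frac S{2M}\Big)=M^\theta\Big(1-\frac{\beta(m-2)}{4M^2}-\frac{\beta\,C(\pmb s)}{|F|M^2}-\xi\Big),\qquad 0\le\xi\le\frac{m^4}{32M^4}\le\frac{\beta}{2m^2M^2}.
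\]
The optimum is at most $M^\theta$, and a cut that is not maximum exceeds it by at least $M^\theta\beta/(2m^2M^2)$. Thus any $(1+\eps)$-approximate solution with $\eps<\beta/(2m^2M^2)$ yields a maximum cut.
\end{proof}

We now turn to the positive result. The plan is to bound each term of $g$ from above by a tangent of $h$, which makes the objective affine by \eqref{eq:affine}. This requires a guess for each of the $N$ distances. We will see that few vectors of guesses suffice, because all distances are measured from the same unknown point and only have to be correct on average.

For a concave transform $h$, let $\tau_u(t)=h(u)+h'(u)(t-u)$ for $u>0$, and let $\tau_0(t)=h(1)t$. Concavity implies $0\le h'(u)\le h(u)/u$ and $h(at)\le ah(t)$ for $a\ge1$. It also implies $\tau_u(t)\ge h(t)$ for all $u\ge0$ and all $t\in\{0\}\cup[1,\infty)$, a set that contains every value of $H$.

\begin{lemma}\label{lem:tangent}
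Let $h$ be a concave transform. Set $s=2$ if $h$ is smooth and $s=1$ otherwise. For all $t,u>0$,
\[
\tau_u(t)-h(t)\le h(u)\,\big(|t-u|/u\big)^s .
\]
\end{lemma}
\begin{proof}
Let $s=1$. If $t\ge u$, the left-hand side is at most $h'(u)(t-u)\le h(u)(t-u)/u$. If $t<u$, use $\tau_u(t)\le h(u)$ and $h(t)\ge h(u)t/u$. Now let $s=2$ and $t\ne u$. Then
\[
\frac{\tau_u(t)-h(t)}{(t-u)^2}=\int_0^1\xi\cdot\frac{h'(u)-h'(u+\xi(t-u))}{\xi(t-u)}\,d\xi .
\]
Since $h'$ is convex, the integrand is nonincreasing in $t$. The quotient is therefore bounded by its limit for $t\to0$, which is at most $h(u)/u^2$.
\end{proof}

The next lemma is a classical covering estimate of Sudakov type \citep[see][Chapter~3]{ledoux1991}. We include a proof because we need the cover explicitly.

\begin{lemma}\label{lem:net}
Let $\vv^1,\ldots,\vv^N$ lie in the Euclidean unit ball of $\R^d$, let $\pmb\mu$ be a probability vector, and let $k\ge1$ be an integer. There is a set $Z\subseteq\R^d$ with $|Z|\le8^k$ such that for every $\z$ in the unit ball, some $\z'\in Z$ satisfies $\sum_i\mu_i\langle\vv^i,\z-\z'\rangle^2\le2/k$.
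\end{lemma}
\begin{proof}
Use coordinates with respect to an orthonormal eigenbasis of $\sum_i\mu_i\vv^i(\vv^i)^\top$. The eigenvalues $\sigma_j\ge0$ sum to at most one, so $J=\{j:\sigma_j\ge1/k\}$ has at most $k$ elements. Let $Z$ consist of all $\z'$ with $z'_j=0$ for $j\notin J$ and $z'_j=q_j/(k\sqrt{\sigma_j})$ for $j\in J$, where $\q\in\mathbb Z^J$ and $\sum_j|q_j|\le k$. Then $|Z|\le2^k\binom{2k}k\le8^k$.

Given $\z$, obtain $q_j$ by rounding $k\sqrt{\sigma_j}z_j$ towards zero. The Cauchy--Schwarz inequality shows $\sum_j|q_j|\le k$. The sum in question equals
\[
\sum_j\sigma_j(z_j-z'_j)^2\le\frac{|J|}{k^2}+\frac1k\sum_{j\notin J}z_j^2\le\frac2k.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Let $h$ be a concave transform and $\eps\in(0,1)$. Set $s=2$ if $h$ is smooth and $s=1$ otherwise. There is a list $\Lst$ of $2^{O(\eps^{-2/s})}\log(2W)$ affine functions such that
\begin{equation}\label{eq:list}
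g(\y)\le\min_{\ell\in\Lst}\ell(\y)\le(1+\eps)\,g(\y)\qquad\text{for all }\y\in\{0,1\}^n .
\end{equation}
It can be computed deterministically in time $2^{O(\eps^{-2/s})}$ times a polynomial in the input size, and the constants in both exponents are absolute. Consequently, a $(1+\eps)$-approximate solution of \eqref{exp} can be found with $|\Lst|$ calls.
\end{theorem}
\begin{proof}
Given $\Lst$, minimize $\cc^\top\x+\ell(\x)$ over $\X$ for each $\ell\in\Lst$, and return the solution that attains the smallest of these values. By \eqref{eq:list} it is $(1+\eps)$-approximate. It remains to construct $\Lst$.

The case $g=0$ is trivial, so we may scale such that $\sum_i\lambda_i=1$ and $h(1)=1$. Every member of $\Lst$ will have the form
\[
\ell_{\pmb u}(\x)=\sum_{i\in[N]}\lambda_i\,\tau_{u_i}\big(H(\x,\x^i)\big),\qquad\pmb u\in\R_+^N .
\]
On $\{0,1\}^n$, such a function is affine by \eqref{eq:affine} and is at least $g$. This gives the first inequality in \eqref{eq:list}.

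\smallskip\noindent\emph{Anchors.}
We use the greedy construction of density nets by \citet{chan2006}. Let $\eta=\eps/2048$. For $\y\in\{0,1\}^n$, let $r(\y)$ be the smallest $r\ge0$ for which the indices $i$ with $H(\y,\x^i)\le r$ have total score at least $\eta$. Let $B(\y)$ be the set of these indices. Scan $i\in[N]$ in order of nondecreasing $r(\x^i)$, and declare $i$ an \emph{anchor} if $B(\x^i)$ is disjoint from $B(\x^a)$ for all earlier anchors $a$. There are at most $1/\eta$ anchors.

For every $\y$ there is an anchor $a$ with
\begin{equation}\label{eq:anchor}
H(\y,\x^a)\le5r(\y).
\end{equation}
Indeed, take $i\in B(\y)$. The triangle inequality gives $r(\x^i)\le2r(\y)$. Some anchor $a$, possibly $i$ itself, satisfies $r(\x^a)\le r(\x^i)$ and $B(\x^a)\cap B(\x^i)\ne\emptyset$. Hence $H(\x^i,\x^a)\le4r(\y)$, and \eqref{eq:anchor} follows.

\smallskip\noindent\emph{The list.}
Do the following for every anchor $a$. Set $D_i=H(\x^a,\x^i)$ and add $\ell_{\pmb D}$ to $\Lst$. Let $\psi(\x)=\big(\sqrt{w_j}(x_j-x^a_j)\big)_{j\in E'}$, so that $\|\psi(\x)-\psi(\y)\|^2=H(\x,\y)$. For every power of two $R\in[1,10W]$, define
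\[
U_i=R+D_i,\quad G=\sum_i\lambda_ih(U_i),\quad\mu_i=\frac{\lambda_ih(U_i)}G,\quad
\vv^i=\frac{\big(-2\sqrt R\,\psi(\x^i),\ R\big)}{\sqrt2\,U_i}.
\]
We have $\|\vv^i\|^2=(4RD_i+R^2)/(2U_i^2)\le1$. Apply Lemma~\ref{lem:net} with $k=\lceil2048\,(128/\eps)^{2/s}\rceil$. For every $\z'\in Z$, let $u_i$ be the point of the interval $[U_i/16,U_i]$ that is closest to $D_i+2U_i\langle\vv^i,\z'\rangle$, and add $\ell_{\pmb u}$ to $\Lst$. In total, $|\Lst|=O(\eta^{-1}8^k\log(2W))$, as required.

\smallskip\noindent\emph{The error.}
Fix $\y$, write $r=r(\y)$ and $t_i=H(\y,\x^i)$, and choose $a$ as in \eqref{eq:anchor}. If $r=0$, then $t_i=D_i$ for all $i$, and $\ell_{\pmb D}(\y)=g(\y)$. Otherwise $1\le r\le W$, and we consider the power of two with $5r\le R<10r$. From $|t_i-D_i|\le5r$ we obtain
\begin{equation}\label{eq:scale}
t_i\le U_i\le t_i+15r\le16\max\{t_i,r\}.
\end{equation}
Call $i$ \emph{near} if $t_i<r$ and \emph{far} otherwise. By the minimality of $r$, the near indices have total score less than $\eta$. Therefore
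\begin{equation}\label{eq:G}
h(r)\le2g(\y)\qquad\text{and}\qquad G\le16g(\y)+16\eta h(r)\le32g(\y).
\end{equation}
The vector $\z=\frac1{\sqrt2}\big(\psi(\y)/\sqrt R,\ \|\psi(\y)\|^2/R\big)$ lies in the unit ball, because $\|\psi(\y)\|^2\le R$. It satisfies
\[
D_i+2U_i\langle\vv^i,\z\rangle=\|\psi(\x^i)\|^2-2\langle\psi(\x^i),\psi(\y)\rangle+\|\psi(\y)\|^2=t_i .
\]
Let $\z'$ be the point that Lemma~\ref{lem:net} provides for $\z$, let $\pmb u$ be the corresponding vector, and put $e_i=|\langle\vv^i,\z-\z'\rangle|$.

If $i$ is far, then $t_i\in[U_i/16,U_i]$ by \eqref{eq:scale}. Hence $|t_i-u_i|\le2U_ie_i\le32u_ie_i$. Lemma~\ref{lem:tangent}, Jensen's inequality and \eqref{eq:G} give
\begin{equation}\label{eq:far}
\sum_{i\text{ far}}\lambda_i\big(\tau_{u_i}(t_i)-h(t_i)\big)\le G\sum_i\mu_i(32e_i)^s\le G\Big(\frac{2048}k\Big)^{s/2}\le\frac\eps4\,g(\y).
\end{equation}
If $i$ is near, then
\[
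\tau_{u_i}(t_i)\le\tau_{u_i}(U_i)\le h(u_i)U_i/u_i\le16h(U_i)\le256h(r).
\]
So the near indices contribute at most $512\eta g(\y)=\eps g(\y)/4$ to $\ell_{\pmb u}(\y)$. Altogether, $\ell_{\pmb u}(\y)\le(1+\eps/2)g(\y)$.

\smallskip\noindent\emph{Finite precision.}
The anchors and the numbers $D_i$ and $U_i$ are computed exactly. The symmetric matrix in Lemma~\ref{lem:net} has norm at most one. It can be computed and diagonalized with backward error $2^{-L}$ in time polynomial in $L$ and the input size, for instance by Jacobi's method. Only eigenvalues of at least $1/k$ are inverted. We can thus compute rational $u_i\in[U_i/16,U_i]$ for which the bound $2/k$ used in \eqref{eq:far} deteriorates by at most $2^{-L}(nk)^{O(1)}$. For $L=O(\log(nk))$, this at most doubles the right-hand side of \eqref{eq:far}.

Finally, round the slope and the intercept of each $\tau_u$ with $u>0$ upwards by at most $\eps/(8(W+1))$. This preserves $\ell\ge g$ and adds at most $\lambda_i\eps/8$ to the $i$-th term. For the function chosen above, the total increase at $\y$ is at most $\eps g(\y)/4$: if $r>0$ then $g(\y)\ge\frac12$, and if $r=0$ then every rounded term has $h(t_i)\ge1$. The errors sum to at most $\eps g(\y)$. To evaluate $h$ only at arguments $u\ge1$, we may also replace any $u_i\in(0,1)$ by $1$. This keeps $u_i$ in its interval and does not increase $|t_i-u_i|$ for far $i$.
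\end{proof}

The list does not depend on $\X$ or $\cc$, so one list serves all trade-offs between cost and explainability. Each of its members is an instance of the Hamming model with modified scores. The theorem also applies to the length-weighted features that \citet{aigner2024} use in their experiments.

\begin{cor}
Let the features be $(l_jx_j)_{j\in E'}$ with rational $l_j>0$, compared in the $\ell_p$-distance for a fixed rational $p\ge1$ or for $p=\infty$. For any number of historic solutions, a $(1+\eps)$-approximate solution can be found in time $2^{O(1/\eps)}$ times a polynomial whenever \eqref{nom} is polynomially solvable. This includes paths in directed acyclic graphs, spanning trees and perfect matchings.
\end{cor}
\begin{proof}
Scale such that $\min_jl_j=1$. For finite $p$, take $h(t)=t^{1/p}$ and rational weights with $l_j^p\le w_j\le(1+\eps/3)l_j^p$. For $p=\infty$, use instead the $\ell_{p'}$-distance for an integer $p'=O(\eps^{-1}\log(2n))$ with $n^{1/p'}\le1+\eps/3$. In both cases every distance is overestimated by a factor of at most $1+\eps/3$. Now apply Theorem~\ref{th:main} with $\eps/3$.
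\end{proof}

\section{The Limits of a Nominal Solver}\label{sec:limits}

Theorem~\ref{th:main} and the theorem of \citet{aigner2024} both use $\X$ only through \eqref{nom}. We now determine what any method of this kind can achieve. An \emph{oracle algorithm} knows all data of \eqref{exp} except $\X$, and each call returns one minimizer of \eqref{nom}. It may use randomness and unlimited computation. It must succeed with probability at least $2/3$ for every $\X$ and every way in which the oracle breaks ties. We count calls in the worst case. Throughout this section, $w_j=1$.

\begin{lemma}\label{lem:hide}
Fix $\cc$, $g$ and $\rho$, where the vectors $\x^i\in\{0,1\}^n$ and the signs of their scores are arbitrary. Let $\X_0\subseteq\{0,1\}^n$ be nonempty, and let $\z$ be a random point of $\{0,1\}^n$ such that
\begin{itemize}
\item[(i)] $\Pr\big[\q^\top\z<\min_{\x\in\X_0}\q^\top\x\big]\le\delta$ for every $\q\in\R^n$, and
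\item[(ii)] $\cc^\top\x+g(\x)>\cc^\top\z+\rho g(\z)$ for every $\x\in\X_0$ and every outcome of $\z$.
\end{itemize}
Then an oracle algorithm needs at least $1/(3\delta)$ calls to find $\rho$-approximate solutions of instances with $n+1$ variables.
\end{lemma}
\begin{proof}
To make the historic solutions feasible, add a variable outside $E'$ with a sufficiently large cost. Set it to one in the $\x^i$ and to zero in $\z$ and $\X_0$, and then add the $\x^i$ to $\X_0$. Properties (i) and (ii) are preserved.

Fix an oracle for $\X_0$. Let the oracle for $\X_0\cup\{\z\}$ give the same answer unless $\z$ is strictly better. Run an algorithm with at most $Q$ calls on both sets, using the same random bits. By (i), the runs differ with probability at most $Q\delta$. The output belongs to $\X_0$ with probability at least $2/3$ in the first run and, by (ii), with probability at most $1/3$ in the second. Hence $Q\delta\ge1/3$.
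\end{proof}

We need two constructions with property (i). For $\x\in\{0,1\}^{2m}$, define $\vv(\x)\in\{-1,0,1\}^m$ by $v_j(\x)=x_{2j-1}+x_{2j}-1$, and let $\nu(\x)$ be the number of its nonzero entries.

\begin{lemma}\label{lem:sets}
Property (i) holds in the following cases, where all parameters are integers.
\begin{itemize}
\item[(a)] For $1\le k<m$: $\X_0=\{\x\in\{0,1\}^{2m}:\nu(\x)\le k\}$, the point $\z$ is uniform subject to $\nu(\z)=m$, and $\delta=m\exp(-k^2/(2m))$.
\item[(b)] For $1\le a<t<b$: $\X_0$ consists of the vectors in $\{0,1\}^{2b}$ with exactly $a$ or $b$ ones, the point $\z$ is uniform among those with $t$ ones, and $\delta=b\exp(-a^2/(2t))$.
\end{itemize}
\end{lemma}
\begin{proof}
We use that a sum of $t$ draws from a population of zeros and ones, with or without replacement, exceeds its mean by $\Delta>0$ or more with probability at most $\exp(-2\Delta^2/t)$ \citep{hoeffding1963}.

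(a) Let $d_j=(q_{2j-1}+q_{2j})/2$. Order the pairs such that $|d_1|\ge\dots\ge|d_m|$, and set $d_{m+1}=0$. On pair $j$, the choices $00$ and $11$ cost $d_j\pm|d_j|$, and the cheaper of $01$ and $10$ costs at most $d_j$. So the minimum over $\X_0$ is at most $\sum_jd_j-\sum_{j\le k}|d_j|$, while $\q^\top\z=\sum_jd_j-\sum_js_j|d_j|$ with independent uniform signs $s_j$. Put $S_l=s_1+\dots+s_l$. If $\z$ is strictly better, summation by parts gives
\[
\sum_{l\in[m]}\big(|d_l|-|d_{l+1}|\big)\big(S_l-\min\{l,k\}\big)>0 .
\]
As $S_l\le l$, some $S_l$ exceeds $k$. For each $l$, this has probability at most $\exp(-k^2/(2m))$.

(b) Assume $q_1\le\dots\le q_{2b}$ and set $\gamma=(t-a)/(b-a)$. Let $\pmb p$ be the convex combination of the incidence vectors of $[a]$ and $[b]$ with coefficients $1-\gamma$ and $\gamma$. Let $P_l$ and $Z_l$ be the sums of the first $l$ entries of $\pmb p$ and $\z$, so that $P_{2b}=Z_{2b}=t$. If $\z$ is strictly better than all of $\X_0$, then
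\[
0<\q^\top(\pmb p-\z)=\sum_{l<2b}(q_{l+1}-q_l)(Z_l-P_l).
\]
Thus $Z_l>P_l$ for some $l$. This forces $a<l<b$, since $P_l=l$ for $l\le a$ and $P_l=t$ for $l\ge b$. On $[a,b]$, the difference $P_l-\Ex Z_l=a+\gamma(l-a)-lt/(2b)$ is affine in $l$, and it is at least $a/2$ at both ends. Hence $\Pr[Z_l>P_l]\le\exp(-a^2/(2t))$ for each such $l$.
\end{proof}

\subsection{The Dependence on the Accuracy}

Neither exponent in Theorem~\ref{th:main} can be improved, even if we allow an additional factor polynomial in the input size.

\begin{theorem}\label{th:tight}
Consider oracle algorithms that find a solution of value at most $1+\eps$ times the optimum, on instances with $\cc\ge\pmb0$ and with $n$ and $N$ polynomial in $1/\eps$. As $\eps\to0$, they need
\begin{itemize}
\item[(a)] $2^{\Omega(1/\eps)}$ calls for $h(t)=t^{1/p}$, for every fixed $p\in(1,\infty)$, and
\item[(b)] $2^{\Omega(1/\eps^2)}$ calls for $h(t)=\min\{t,m\}$, with a suitable $m=\Theta(1/\eps^2)$.
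\end{itemize}
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:sets}(a) with $\cc=\pmb0$ and $E'=[2m]$. For each member $\y^i$ of $\Y_m$, take the historic solution with $\vv(\x^i)=\y^i$ and score $1/|\Y_m|$. Then $H(\x,\x^i)=m-\vv(\x)^\top\y^i$. Hence $g(\x)=\Ex\,h(m-S)$ for the symmetric random variable $S=\vv(\x)^\top\pmb Y$, which satisfies $\Ex S^2=\nu(\x)$ and $\Ex S^4\le3\nu(\x)^2$. We show that $g(\x)>(1+\eps)g(\z)$ for all $\x\in\X_0$. Then no such $\x$ is within a factor $1+\eps$ of the optimum over $\X_0\cup\{\z\}$, and the proof of Lemma~\ref{lem:hide} applies.

(a) Let $m=\lfloor\beta/(2\eps)\rfloor$ and $k=\lfloor\beta m\rfloor$. We have $g(\x)=m^\theta\,\Ex\,\Phi(S/m)$. By \eqref{eq:phi},
\[
g(\z)\le m^\theta\Big(1-\frac\beta m\Big)\quad\text{and}\quad g(\x)\ge m^\theta\Big(1-\frac k{2m^2}\Big)\ge m^\theta\Big(1-\frac\beta{2m}\Big)\quad\text{for }\x\in\X_0 .
\]
The difference is at least $\eps m^\theta>\eps g(\z)$, and $\delta=2^{-\Omega(m)}$.

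(b) Let $m$ be the largest multiple of $12$ with $m\le1/(48\eps^2)$, and let $k=m/12$. By symmetry, $g(\x)=m-\frac12\Ex|S|$. For $\z$, H\"older's inequality gives $\Ex|S|\ge(\Ex S^2)^{3/2}(\Ex S^4)^{-1/2}\ge\sqrt{m/3}$. For $\x\in\X_0$, we have $\Ex|S|\le\sqrt k=\frac12\sqrt{m/3}$. Therefore $g(\x)-g(\z)\ge\sqrt{m/48}\ge\eps m>\eps g(\z)$, and $\delta=m\exp(-m/288)$.
\end{proof}

\subsection{The Dependence on the Metric}

We now drop concavity. A \emph{metric transform} is a nondecreasing, subadditive function $h$ on the nonnegative integers with $h(0)=0<h(1)$. These conditions ensure that $h\circ H$ is a metric on the feature vectors. We regard $h$ as fixed. For the algorithms, but not for the lower bounds, we assume that $h(t)$ is rational and computable in time polynomial in $t$. We call $h$ \emph{eventually affine} if it is affine on the integers $t>T$ for some $T$.

For integers $0\le a<t<b$, let
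\[
C(a,t,b)=(1-\gamma)h(a)+\gamma h(b),\qquad\gamma=\frac{t-a}{b-a},
\]
be the value at $t$ of the chord of $h$ between $a$ and $b$. Let $\sigma$ be the slope of this chord. Consider Lemma~\ref{lem:sets}(b) with $E'=[2b]$, $N=1$, $\x^1=\pmb0$, $\lambda_1=1$ and $c_j=-\sigma$. Every $\x\in\X_0$ has value $C(a,t,b)-\sigma t$, whereas $\cc^\top\z+\rho g(\z)=\rho h(t)-\sigma t$. So Lemma~\ref{lem:hide} shows, for instances with $2b+1$ variables:
\begin{equation}\label{eq:chord}
\text{if $a\ge1$ and $C(a,t,b)>\rho h(t)$, then $\rho$-approximation needs }\ \frac{\exp(a^2/(2t))}{3b}\ \text{ calls.}
\end{equation}

\begin{theorem}\label{th:exact}
Let $h$ be a metric transform. If $h$ is eventually affine, then \eqref{exp} can be solved exactly with polynomially many calls and polynomial additional time, for scores of any sign. Otherwise, every exact oracle algorithm needs $2^{\Omega(n)}$ calls for infinitely many $n$, even if $N\le n$ and $\lambda_i=1$.
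\end{theorem}
\begin{proof}
Let $h$ be affine for $t>T$. Let $B_T\subseteq\{0,1\}^{E'}$ be the set of feature vectors within distance $T$ of a historic one, so that $|B_T|\le N(n+1)^T$. We split its complement into subcubes, as is done for forbidden vertices by \citet{angulo2015}. Order $E'$. Every vector outside $B_T$ has a shortest prefix that is not a prefix of any member of $B_T$. Such a prefix arises from a prefix of a member by flipping its last entry, so there are at most $n|B_T|$ of them. The subcubes defined by these prefixes, together with the single points of $B_T$, partition $\{0,1\}^{E'}$. On each part, $g$ is constant or, by \eqref{eq:affine}, affine. One call, with a large penalty for violating a fixed coordinate, finds the best solution in a part or shows that there is none.

Now suppose that $h$ is not eventually affine. Then $\Delta(t)=h(t-1)-2h(t)+h(t+1)$ is nonzero for infinitely many $t$. If it is positive infinitely often, apply \eqref{eq:chord} with $a=t-1$, $b=t+1$ and $\rho=1$. Otherwise, there are infinitely many $t$ with
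\[
\Gamma:=h(t-2)-2h(t)+h(t+2)=\Delta(t-1)+2\Delta(t)+\Delta(t+1)<0 .
\]
Write $t=2m+e$ with $e\in\{0,1\}$. Take $\X_0$ and $\z$ from Lemma~\ref{lem:sets}(a) with $k=\lfloor m/2\rfloor$, and embed them into $\{0,1\}^{4m+1}$ by $\x\mapsto(\x,\pmb1-\x,e)$. The map is affine, so property (i) is preserved. Let all elements be important and let $\cc=\pmb0$.

For each $j\in[m]$, take two historic solutions with two ones each. The ones are in positions $2j-1$ and $2j$ of the first block and of the second block, respectively. The image of $\x$ has $t$ ones, and its distances to these two solutions are $t-2v_j(\x)$ and $t+2v_j(\x)$. Its value is therefore $2m\,h(t)+\Gamma\nu(\x)$. Hence (ii) holds with $\rho=1$, and Lemma~\ref{lem:hide} completes the proof.
\end{proof}

For approximation, what matters is how far $h$ is from being concave. Let $\hat h$ be its least concave majorant. At an integer $t\geq 1$, it is the supremum of $h(t)$ and all values $C(a,t,b)$. Define
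\[
\kappa(h)=\limsup_{t\to\infty}\ \hat h(t)/h(t).
\]
Monotonicity and subadditivity imply
\begin{equation}\label{eq:subadd}
h(b)\le(1+b/t)\,h(t)\qquad\text{for all integers }b\ge0,\ t\ge1 .
\end{equation}
The right-hand side is affine in $b$, so $\hat h(t)\le2h(t)$. This is Stechkin's classical bound for moduli of continuity, and it shows $1\le\kappa(h)\le2$.

\begin{theorem}\label{th:threshold}
Let $h$ be a metric transform and let $\rho\ge1$ be fixed. If $\rho>\kappa(h)$, then a $\rho$-approximate solution of \eqref{exp} can be found with polynomially many calls and polynomial additional time. If $\rho<\kappa(h)$, then every oracle algorithm needs $2^{\Omega(n)}$ calls for infinitely many $n$, even if $N=1$.
\end{theorem}
\begin{proof}
Let $\rho>\kappa(h)$. Choose $\eps\in(0,1)$ and $T$ such that $(1+\eps)\hat h(t)\le\rho h(t)$ for all $t>T$. Let $h_n$ be the least concave majorant of $h$ on $\{0,\ldots,n\}$, continued as a constant beyond $n$. It is a concave transform that can be computed in polynomial time, and $h\le h_n\le\hat h$ on $\{0,\ldots,n\}$. Theorem~\ref{th:main} for $h_n$ thus gives a solution whose true value is at most $\cc^\top\y+\rho g(\y)$ for every $\y\in\X$ with feature vector outside $B_T$. The feature vectors in $B_T$ are treated exactly, as in the proof of Theorem~\ref{th:exact}. The best of all solutions found is $\rho$-approximate.

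Let $\rho<\kappa(h)$. Choose $\rho'<\kappa(h)$ and an integer $K\ge4$ with $(1-3/K)\rho'>\rho$. For infinitely many $t\ge K$, there are $a<t<b$ with $C(a,t,b)>\rho'h(t)$. In two steps, we move $a$ and $b$ to within a constant factor of $t$. In each step, $\gamma'$ denotes the new value of $\gamma$.

If $b>K^2t$, replace $b$ by $b'=Kt$. Then $1-\gamma'\ge1-1/K$. Moreover, \eqref{eq:subadd} gives $h(b')/b'\ge h(b)/(b+b')$, and so
\[
\gamma'h(b')\ge(t-a)\frac{h(b')}{b'}\ge\frac{b-a}{b+b'}\,\gamma h(b)\ge\frac{1-K^{-2}}{1+K^{-1}}\,\gamma h(b)=\Big(1-\frac1K\Big)\gamma h(b).
\]
Thus the chord value keeps at least a fraction $1-1/K$ of its size.

If $a<t/K$, replace $a$ by $a'=\lceil t/K\rceil\le2t/K$. Then $h(a')\ge h(a)$, $1-\gamma'\ge1-\gamma$ and $\gamma'\ge(1-2/K)\gamma$. Thus the chord value keeps at least a fraction $1-2/K$ of its size.

We now have $t/K\le a<t<b\le K^2t$ and $C(a,t,b)>\rho h(t)$. By \eqref{eq:chord}, at least $\exp(t/(2K^2))/(3K^2t)$ calls are needed on instances with at most $2K^2t+1$ variables.
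\end{proof}

In particular, an approximation scheme of this kind exists if and only if $\kappa(h)=1$, and the factor $2+\eps$ is always attainable. Thresholds above one do occur. The function $h(t)=\max_{k\ge0}\min\{t/2^k,2^k\}$ is a metric transform, since $h(t)/t$ is nonincreasing. Its least concave majorant interpolates the points $(4^k,2^k)$. The ratio is largest at $t=2\cdot4^k$, and $\kappa(h)=4/3$.

Finally, the restriction to nonnegative scores in Theorem~\ref{th:main} is necessary. Take $h(t)=\sqrt t$, one historic solution $\x^1=\pmb0$ with $\lambda_1=-1$, and Lemma~\ref{lem:sets}(b) with $(a,t,b)=(m^2,4m^2,9m^2)$ and $c_j=1/(4m)$. Every point of $\X_0$ has value $-3m/4$, while $\z$ has value $-m$ and $g(\z)=-2m$. By Lemma~\ref{lem:hide} with $\rho=0.9$, even an additive error of $|g|/10$ requires $2^{\Omega(n)}$ calls.

\section{Conclusions and Outlook}\label{sec:conclusions}

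A solver for the nominal problem handles far more of the explainable model than its linear case. It yields an efficient approximation scheme for every concave transform of a weighted Hamming distance, with a number of calls that is independent of the size of the history and optimal in its dependence on the accuracy, up to the constant in the exponent. For metric transforms of the unweighted distance, we have located the boundary of exact solvability and the approximation threshold.

Our results are theoretical. The constants in Theorem~\ref{th:main} are large, and we have not implemented the scheme. It would be interesting to see whether branching on a few leading eigenvectors is enough on real data. The lower bounds of Section~\ref{sec:limits} leave room for faster algorithms that exploit a specific nominal problem. We have also left open the borderline case $\rho=\kappa(h)>1$, as well as metrics that are not functions of a Hamming distance, such as the Jaccard distance between solutions of different sizes.

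\begin{thebibliography}{99}

\bibitem[Aigner et~al.(2024)]{aigner2024}
K.-M. Aigner, M.~Goerigk, M.~Hartisch, F.~Liers and A.~Miehlich (2024).
A framework for data-driven explainability in mathematical optimization.
\emph{Proceedings of AAAI}. arXiv:2308.08309.

\bibitem[Aigner et~al.(2025)]{aigner2025}
K.-M. Aigner, M.~Goerigk, M.~Hartisch, F.~Liers, A.~Miehlich and F.~R\"osel (2025).
Feature selection for data-driven explainable optimization. arXiv:2504.12184.

\bibitem[Alon et~al.(1986)]{alon1986}
N.~Alon, L.~Babai and A.~Itai (1986).
A fast and simple randomized parallel algorithm for the maximal independent set problem.
\emph{Journal of Algorithms}, 7.

\bibitem[Angulo et~al.(2015)]{angulo2015}
G.~Angulo, S.~Ahmed, S.~S. Dey and V.~Kaibel (2015).
Forbidden vertices. \emph{Mathematics of Operations Research}, 40.

\bibitem[Buchheim(2020)]{buchheim2020}
C.~Buchheim (2020).
A note on the nonexistence of oracle-polynomial algorithms for robust combinatorial optimization.
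\emph{Discrete Applied Mathematics}, 285.

\bibitem[Chan et~al.(2006)]{chan2006}
T.-H.~H. Chan, M.~Dinitz and A.~Gupta (2006).
Spanners with slack. \emph{Proceedings of ESA}.

\bibitem[Chen et~al.(2019)]{chen2019}
J.~Chen, D.~Hermelin and M.~Sorge (2019).
On computing centroids according to the $p$-norms of Hamming distance vectors.
\emph{Proceedings of ESA}. arXiv:1807.06469.

\bibitem[Cohen-Addad et~al.(2021)]{cohenaddad2021}
V.~Cohen-Addad, D.~Saulpic and C.~Schwiegelshohn (2021).
Improved coresets and sublinear algorithms for power means in Euclidean spaces.
\emph{Advances in Neural Information Processing Systems}.

\bibitem[Forel et~al.(2023)]{forel2023}
A.~Forel, A.~Parmentier and T.~Vidal (2023).
Explainable data-driven optimization: From context to decision and back again.
\emph{Proceedings of ICML}.

\bibitem[Garey and Johnson(1979)]{garey1979}
M.~R. Garey and D.~S. Johnson (1979).
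\emph{Computers and Intractability}. Freeman.

\bibitem[Gillenwater et~al.(2015)]{gillenwater2015}
J.~Gillenwater, R.~Iyer, B.~Lusch, R.~Kidambi and J.~Bilmes (2015).
Submodular Hamming metrics.
\emph{Advances in Neural Information Processing Systems}. arXiv:1511.02163.

\bibitem[Goerigk and Hartisch(2023)]{goerigk2023}
M.~Goerigk and M.~Hartisch (2023).
A framework for inherently interpretable optimization models.
\emph{European Journal of Operational Research}, 310.

\bibitem[Goyal and Ravi(2013)]{goyal2013}
V.~Goyal and R.~Ravi (2013).
An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set.
\emph{Operations Research Letters}, 41.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58.

\bibitem[Iyer and Bilmes(2019)]{iyer2019}
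R.~Iyer and J.~Bilmes (2019).
Near optimal algorithms for hard submodular programs with discounted cooperative costs.
\emph{Proceedings of AISTATS}. arXiv:1902.10172.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand (1991).
\emph{Probability in Banach Spaces}. Springer.

\bibitem[Lee et~al.(2008)]{lee2008}
J.~Lee, S.~Onn and R.~Weismantel (2008).
Nonlinear optimization over a weighted independence system. arXiv:0805.0954.

\bibitem[Mittal and Schulz(2013)]{mittal2013}
S.~Mittal and A.~S. Schulz (2013).
An FPTAS for optimizing a class of low-rank functions over a polytope.
\emph{Mathematical Programming}, 141.

\bibitem[Sohler and Woodruff(2018)]{sohler2018}
C.~Sohler and D.~P. Woodruff (2018).
Strong coresets for $k$-median and subspace approximation: Goodbye dimension.
\emph{Proceedings of FOCS}. arXiv:1809.02961.

\end{thebibliography}

\end{document}
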